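# The likelihood ratio test for variance components as computed by the SAEM algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nonlinear mixed effects models, the likelihood ratio test for variance components is calibrated with a chi-bar-square distribution, and its statistic is commonly computed with the SAEM algorithm. The calibration concerns the exact maximum of the likelihood. We ask whether it applies to the statistic that the algorithm returns. Under the null hypothesis, with $N$ individuals, we show that the rescaled precision matrix of the tested effects follows a matrix diffusion on the time scale of $N$ iterations, and we deduce the limiting distribution of the computed statistic. After a burn-in of $O(N)$ iterations, the test has its nominal asymptotic level if and only if the sum of the remaining step sizes is much larger than $N$. A longer burn-in does not remove this requirement. Thus exact EM needs many more than $N$ iterations, SAEM with square-summable steps needs many more than $N^2$, and the usual steps $1/j$ need more than $e^{CN}$ for every $C$. The results cover any number of tested effects, correlated or not.

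**Keywords.** Chi-bar-square distribution, diffusion limit, likelihood ratio test, nonlinear mixed effects models, SAEM algorithm, variance components

## 1 Introduction

Deciding which parameters of a population model vary between individuals leads to a test on the boundary of the parameter space. Following Self and Liang (1987) and Stram and Lee (1994), Baey, Cournède and Kuhn (2017) showed that the likelihood ratio statistic has a chi-bar-square limit for any subset of the random effects of a nonlinear model. Guédon, Baey and Kuhn (2023) later used a bootstrap to handle untested variances that also vanish. Both theories concern exact maximizers.

In a nonlinear model these maximizers are not available. Baey et al. recommend computing them with the stochastic approximation EM (SAEM) algorithm. This raises the question studied here: for how long must the algorithm run before their theorem describes its output?

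We recall what is known about such algorithms. Delyon, Lavielle and Moulines (1999) proved the convergence of SAEM for a fixed dataset and an open parameter space, and Kuhn and Lavielle (2005) developed it for nonlinear mixed models. Nielsen (2000) studied stochastic EM in large samples at regular parameter values. It has long been known that EM slows down when a variance is small (Meng and van Dyk, 1998). For over-specified two-component Gaussian mixtures, Dwivedi et al. (2020) and Wu and Zhou (2021) showed that about $\sqrt N$ iterations of EM reach the statistical rate. The work closest in spirit to ours is that of Kamatani (2011), who obtained a scalar diffusion limit for a stationary Gibbs sampler when a mixture weight is on the boundary. Kunstner, Kumar and Schmidt (2021) analysed EM as mirror descent, and we borrow their use of the complete-data Kullback–Leibler divergence. We know of no result giving the null distribution of a variance components test computed by EM or SAEM.

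We obtain this distribution, together with a sharp condition under which it is the chi-bar-square one. Section 2 presents the model and the algorithm, and Section 3 states the results. Section 4 converts them into numbers of iterations, and Section 5 gives a numerical illustration. Section 6 is a discussion. The proofs are in the Appendix.

## 2 Nonlinear mixed effects model

### 2.1 Description

We observe independent vectors of $\mathbb R^J$,
$$
y_i=g(\varphi_i)+\varepsilon_i,\qquad \varphi_i\sim\mathcal N_p(\beta,\Gamma),\qquad \varepsilon_i\sim\mathcal N(0,\sigma^2\mathrm{Id}_J),\qquad 1\le i\le N, \tag{1}
$$
with $\varphi_i$ and $\varepsilon_i$ independent. The design is common to all individuals and is absorbed in $g$. We write $\theta=(\beta,\Gamma,\sigma^2)$, and $\ell_N$ for the log-likelihood.

The matrix $\Gamma$ is either full or diagonal. The following notation covers both cases.

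| | $\Gamma$ full | $\Gamma$ diagonal |
|---|---|---|
| space $\mathcal S_r$ | symmetric $r\times r$ matrices | diagonal $r\times r$ matrices |
| map $\Pi$ | identity | diagonal part |
| $\nu$ | $p+2$ | $3$ |
| $n_0$ | $r(p-r)$ | $0$ |

Matrices carry the trace inner product and its norm $|\cdot|$.

### 2.2 Estimation algorithm

The complete-data sufficient statistic and its expectation are
$$
S(\varphi,y)=\big(\varphi,\ \Pi(\varphi\varphi^t),\ |y-g(\varphi)|^2/J\big),\qquad s(\theta)=\big(\beta,\ \Gamma+\Pi(\beta\beta^t),\ \sigma^2\big).
$$
Fix an integer $M\ge1$. At iteration $k$, SAEM draws $M$ independent copies of each $\varphi_i$ from its conditional law given $y_i$ under $\theta_k$. Let $\bar S_k$ be the average of $S$ over these $NM$ draws. The next iterate is defined by
$$
s(\theta_{k+1})=(1-\rho_k)\,s(\theta_k)+\rho_k\bar S_k. \tag{2}
$$

We use the customary schedule in two phases. A burn-in of $K_1\ge0$ steps with $\rho_k=1$ is followed by $K_2\ge0$ steps of sizes $a_1,\dots,a_{K_2}$. The sequence $(a_j)$ in $(0,1]$ is fixed and satisfies $\sum a_j=\infty$ and $\sum a_j^2<\infty$. The lengths $K_1$ and $K_2$ are deterministic and may depend on $N$. We set
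$$
K=K_1+K_2,\qquad t_N=\frac1N\sum_{j\le K_2}a_j .
$$

## 3 Variance components testing

### 3.1 Description of the testing procedure

Split $\Gamma$ into an untested block $\Gamma_1$, a tested block $\Gamma_2$ of size $r\times r$ and a cross block $\Gamma_{12}$ of size $r\times(p-r)$. The null set $\Theta_0$ is defined by $\Gamma_{12}=0$ and $\Gamma_2=0$. The conditional covariance of the tested effects given the others is
$$
\Lambda=\Gamma_2-\Gamma_{12}\Gamma_1^{-1}\Gamma_{12}^t .
$$

**Conditions 1.**

1. The true value $\theta^*$ belongs to $\Theta_0$, with $\Gamma_1^*\succ0$ and $\sigma_*^2>0$.
2. The function $g$ is of class $C^6$, and $g$ and its derivatives up to order six have polynomial growth.
3. The Fisher information $I_*$ at $\theta^*$ is positive definite.

The second condition holds for linear models, and for logistic growth with a random asymptote, a random inflection point and a known scale.

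We set aside the question of spurious local maxima. Throughout, $U$ is a sufficiently small fixed neighbourhood of $\theta^*$. The starting point $\theta_0$ is fixed, close enough to $\theta^*$, and has a positive definite covariance matrix. The exact and the computed statistics are
$$
LRT_N=2\Big\{\sup_U\ell_N-\sup_{U\cap\Theta_0}\ell_N\Big\},\qquad 
\widehat{LRT}_N=2\Big\{\ell_N(\theta_K)-\sup_{U\cap\Theta_0}\ell_N\Big\}.
$$
When the maximum likelihood estimates are consistent, $LRT_N$ equals the usual statistic with probability tending to one. A run that leaves $U$ is declared failed and does not reject. We prove that failure has vanishing probability when $K_1=O(N)$, so this convention matters only for longer burn-ins.

### 3.2 Asymptotic properties of the computed test

Let $R$ be the linear map that extracts the block $\Gamma_2$ from a parameter vector. Define
$$
\mathcal I=(RI_*^{-1}R^t)^{-1},\qquad Z_N=N^{-1/2}RI_*^{-1}\nabla\ell_N(\theta^*),\qquad \langle H,H'\rangle_{\mathcal I}=\langle H,\mathcal IH'\rangle .
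$$
The quadratic expansion behind Theorem 1 of Baey et al. (2017) gives $(LRT_N,Z_N)\to(T,Z)$ in distribution, where
$$
T=Q+\max_{H\in\mathcal S_r,\,H\succeq0}\big\{2\langle Z,H\rangle_{\mathcal I}-\|H\|^2_{\mathcal I}\big\}. \tag{3}
$$
Here $Z\sim\mathcal N(0,\mathcal I^{-1})$ and $Q\sim\chi^2_{n_0}$ are independent. For $0<\alpha<1/2$, let $q_\alpha>0$ be the $(1-\alpha)$ quantile of the chi-bar-square variable $T$. The loss from using a matrix $H\succeq0$ in place of the maximizer in (3) is
$$
F(H,Z)=\|H-Z\|^2_{\mathcal I}-\min_{H'\in\mathcal S_r,\,H'\succeq0}\|H'-Z\|^2_{\mathcal I}.
$$

**Definition 1.** Let $W$ be a Brownian motion in $\mathcal S_r$, independent of $(Q,Z)$, with $\operatorname{Var}\langle E,W_\tau\rangle=2\tau|E|^2$ for $E\in\mathcal S_r$. For $0\le b<\infty$, put $\kappa_\tau=M^{-1}\mathbf 1_{\tau<b}$. The *limiting precision process* is the continuous process with $G_0=0$ that is positive definite for $\tau>0$ and solves
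$$
dG_\tau=\big\{2\mathcal I(G_\tau^{-1}-Z)+\nu\kappa_\tau G_\tau\big\}\,d\tau+\sqrt{\kappa_\tau}\;G_\tau^{1/2}\,dW_\tau\,G_\tau^{1/2}. \tag{4}
$$

Proposition 1 below shows that this process is well defined.

**Theorem 1.** *Assume Conditions 1. Suppose that $K_1/N\to b$ and $t_N\to t$, with $b$ and $t$ finite.*

1. *If $b=t=0$, then $\widehat{LRT}_N\to-\infty$ in probability.*
2. *If $b+t>0$, put $H=G_{b+t}^{-1}$. Then $(LRT_N,Z_N,\sqrt N\Lambda_K)\to(T,Z,H)$ in distribution, and*
$$
LRT_N-\widehat{LRT}_N\ \ge\ F(\sqrt N\Lambda_K,Z_N)-o_P(1).
$$
3. *If $t>0$, the two sides of this inequality differ by $o_P(1)$, so that*
$$
\widehat{LRT}_N\ \xrightarrow{d}\ Q+2\langle Z,H\rangle_{\mathcal I}-\|H\|_{\mathcal I}^2 .
$$

We outline the argument. To first order, one EM step changes $\Lambda^{-1}$ by minus twice the mean score. Near the maximum this score is of order $N^{-1/2}$, while $\Lambda^{-1}$ has to reach order $\sqrt N$. This explains the time scale $N$. Each burn-in step also perturbs $\Lambda$ by a relative amount $N^{-1/2}$, and these perturbations accumulate on the same scale. The other parameters move faster. We eliminate them by working with a linear function of the natural parameter whose drift does not involve them to first order. A Kullback–Leibler estimate controls the remainders from the first iteration onwards.

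**Proposition 1.** *Fix $Z\in\mathcal S_r$ and $0\le b<\infty$.*

1. *The process of Definition 1 exists and is unique. It depends continuously on $Z$. Solutions of (4) started at a time tending to $0$, from a positive definite matrix tending to $0$, converge to it. Both statements hold in probability, uniformly on bounded time intervals.*
2. *$F(G_\tau^{-1},Z)\to0$ as $\tau\to\infty$.*
3. *If $Z\succ0$, $\tau\ge b$ and $\tau>0$, then $G_\tau\ne Z^{-1}$ with positive probability.*

The next theorem answers the question of the introduction.

**Theorem 2.** *Assume Conditions 1.*

1. *If $K_1=O(N)$ and $t_N\to\infty$, then $\widehat{LRT}_N-LRT_N\to0$ in probability.*
2. *If $t_N$ is bounded, then for every sequence $K_1$ and every $0<\alpha<1/2$,*
$$
\limsup_{N\to\infty}\ \mathbb P\big(\widehat{LRT}_N\ge q_\alpha\big)<\alpha .
$$

**Remark 1.** Convergence in probability is preserved under contiguous alternatives. Hence, when $b=t=0$, the computed test has asymptotic power zero against every alternative at distance $O(N^{-1/2})$. This includes every schedule that does not grow with $N$.

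**Remark 2.** The square-summability of $(a_j)$ serves only to bound the simulation noise. Both theorems therefore hold for exact EM, with $K_1=0$, $a_j=1$ and $t_N=K/N$.

## 4 Practical implementation

### 4.1 Number of iterations

**Corollary 1.** *Assume Conditions 1 and fix $0<\alpha<1/2$. For the computed test to have asymptotic level $\alpha$, it is necessary that:*

1. *$K/N\to\infty$, for exact EM;*
2. *$K_2/N^{1/(1-\gamma)}\to\infty$, for SAEM with $a_j=j^{-\gamma}$ and $1/2<\gamma<1$;*
3. *$(\log K_2)/N\to\infty$, for SAEM with $a_j=1/j$.*

*Each condition is also sufficient when $K_1=O(N)$. For every square-summable sequence $(a_j)$, it is necessary that $K_2/N^2\to\infty$.*

*Proof.* By Theorem 2, applied along subsequences, $t_N\to\infty$ is necessary, and it is sufficient when $K_1=O(N)$. The three conditions restate it. The last claim follows from $Nt_N\le(K_2\sum_ja_j^2)^{1/2}$. $\square$

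### 4.2 Testing one variance

When $r=1$, the information can be scaled out of (4). Put $\xi=\mathcal I^{1/2}Z\sim\mathcal N(0,1)$ and $x_\tau=\mathcal I^{-1/2}G_\tau$. Then
$$
dx_\tau=\{2(1/x_\tau-\xi)+\nu\kappa_\tau x_\tau\}\,d\tau+\sqrt{2\kappa_\tau}\,x_\tau\,dw_\tau,\qquad x_0=0, \tag{5}
$$
with $w$ a standard Brownian motion. The limit in Theorem 1(3) becomes $Q+2\xi/x_{b+t}-1/x_{b+t}^2$. It depends on the model only through $\nu$ and $n_0$, and not on $g$, the design or $\theta^*$.

## 5 Numerical illustration

Take $r=1$, $\Gamma$ diagonal and $b=0$. Equation (5) then integrates to $h(\xi x_t)=2\xi^2t$, where $h(z)=-z-\log(1-z)$. The limiting statistic is negative for $\xi\le0$. For $\xi>0$ it equals $h(z)(2z-1)/(2tz^2)$, where $z=\xi x_t\in(0,1)$ increases with $\xi$. The asymptotic level is therefore
$$
\mathbb P\Big(\xi\ge\sqrt{h(z_*)/(2t)}\Big),
$$
where $z_*\in(1/2,1)$ solves $h(z_*)(2z_*-1)=2tq_\alpha z_*^2$. At the nominal level $0.05$, this gives $0.040$ for exact EM with $K=N/10$, and $0.0004$ with $K=N/100$.

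## 6 Discussion

The chi-bar-square calibration requires an optimization effort that grows with the sample size. The effort must be measured by the sum of the decreasing steps. With the steps $1/j$ and a fixed number of draws per individual, no polynomial number of iterations gives the nominal asymptotic level.

In their nonlinear experiment, Baey et al. (2017) found levels below the nominal ones, with no improvement when $N$ was doubled, and suggested numerical integration as a cause. Our results exhibit a second mechanism, which operates even when the likelihood is evaluated exactly. We do not claim that it explains their figures. Software uses Markov chain samplers and other devices, and fits the null model approximately, whereas we assume exact conditional draws and an exact null fit.

Two cases are only partly described. When $t=0<b$, we give an upper bound for the computed statistic rather than its limit. When $K_1/N\to\infty$, we give a necessary condition on $t_N$ but no sufficient one. It would also be useful to find the corresponding thresholds for the alternative augmentations of Meng and van Dyk (1998).

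## 7 Appendix

### 7.1 Notation and preliminary estimates

**Conditioning on the data.** The algorithm commutes with translations of $\varphi$, so we take $\beta^*=0$. The change of variables $\theta\mapsto s(\theta)$ then has identity differential at $\theta^*$. We use $s$ as the parameter; it ranges over a convex set. Put
$$
u=s-s(\theta^*),\quad U=\{|u|<\epsilon\},\quad \bar\ell=\ell_N/N,\quad d=\nabla_s\bar\ell,\quad \delta=|u|^{1/2}+N^{-1/3}.
$$

Write $\varphi=\beta+A\zeta$, with $AA^t=\Gamma$ and $\zeta$ standard normal. Near $\theta^*$, the density $f(y\mid\varphi)$ is bounded and the marginal density of $y$ is at least $ce^{-C|y|^2}$. Hence $\mathbb P(|\zeta|>z\mid y)\le Ce^{C|y|^2-z^2/4}$, and every conditional moment of $\zeta$ is bounded by a polynomial in $|y|$.

Under a Gaussian integral, a derivative in $\beta$ or $\Gamma$ amounts to one or two derivatives in $\varphi$. The derivatives of the marginal log-density up to order three are thus polynomials in conditional expectations of polynomially bounded functions. They extend continuously to singular $\Gamma$ and are bounded by a polynomial in $|y|$. Moreover, $y$ has moments of all orders.

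By the central limit theorem, the law of large numbers and Skorokhod's representation, we may treat the data as deterministic and assume that:

- $X_N=\sqrt N\,d(\theta^*)$ converges, so that $Z_N=RI_*^{-1}X_N\to Z$;
- $\sqrt N\{\nabla^2\bar\ell(\theta^*)+I_*\}$ is bounded;
- the finitely many empirical moments of $|y_i|$ used below converge to their expectations.

Probabilities now refer to the simulation, and $\mathbb E_k$ is the expectation given the first $k$ steps.

The constants $c$, $C$ and those in $O(\cdot)$ depend only on the model and on $M$, and $\epsilon$ is chosen small relative to them. Primed constants and those in $O'(\cdot)$ may depend on anything except $N$ and $k$. All estimates are for large $N$. They hold on a ball of radius $C\epsilon$, so they also cover the first iterate outside $U$ of the truncated chain defined below.

Taylor's formula gives
$$
d=N^{-1/2}X_N-I_*u+O(|u|^2)+O'(1/N),\qquad -\nabla^2\bar\ell=I_*+O(\delta). \tag{6}
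$$
Define the deficit $\mathcal E(s)=2N\{\sup_U\bar\ell-\bar\ell(s)\}$, so that $\mathcal E_K=LRT_N-\widehat{LRT}_N$. By (6), it is nonnegative and
$$
cN|u|^2-C'\le\mathcal E\le CN|u|^2+C'. \tag{7}
$$

From now on, $H=\sqrt N\Lambda$, $G=H^{-1}$ and $B=\Gamma_{12}\Gamma_1^{-1}=O(|u|)$ are functions of the current iterate. Since $Ru=\Lambda+B\Gamma_1B^t+\Pi(\beta_2\beta_2^t)$,
$$
\sqrt NRu=H+O(\sqrt N|u|^2),\qquad |H|\le\sqrt N|u|,\qquad \sqrt N|G|\ge1/|u|. \tag{8}
$$
Let $d^\perp$ be $d$ with its tested block removed, and let $I_\perp$ be the matching block of $I_*$. For bounded $\sqrt Nu$, completing the square in the quadratic expansion of $\ell_N$ gives
$$
\mathcal E=F(H,Z_N)+N\langle d^\perp,I_\perp^{-1}d^\perp\rangle+o(1). \tag{9}
$$

**Exponential family coordinates.** For full $\Gamma$, let $\mathsf S$ be the block diagonal matrix with blocks
$$
\sigma^2\mathrm{Id}_J\qquad\text{and}\qquad\begin{pmatrix}1&\beta^t\\ \beta&\Gamma+\beta\beta^t\end{pmatrix}.
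$$
For diagonal $\Gamma$, replace the second block by the $p$ analogous $2\times2$ blocks. The map $s\mapsto\mathsf S$ is affine, and we denote its linear part by $\iota$. The subscript $22$ refers to the rows and columns of the tested effects, so that $G=N^{-1/2}(\mathsf S^{-1})_{22}$.

The complete data form an exponential family with mean parameter $s$ and natural parameter $\nabla\psi(s)$, where $\psi=-\frac12\log\det\mathsf S$. The Hessian $\Psi=\nabla^2\psi$ satisfies
$$
\Psi v=\tfrac12\iota^t\{\mathsf S^{-1}(\iota v)\mathsf S^{-1}\},\qquad \Psi^{-1}=\operatorname{Cov}_\theta(S).
$$
Fisher's identity reads $\mathbb E_k\bar S_k-s_k=\Psi^{-1}d$. The information in $y$ is at most the complete information $\Psi$, and it is continuous at $\theta^*$. Hence, for any $s,s'$ in the ball,
$$
I_*\preceq\tfrac{11}{10}\Psi(s),\qquad -\nabla^2\bar\ell(s')\preceq\tfrac54\Psi(s). \tag{10}
$$

We choose $A$ so that
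$$
\zeta_1=\Gamma_1^{-1/2}(\varphi_1-\beta_1),\qquad \zeta_2=\Lambda^{-1/2}\{\varphi_2-\beta_2-B(\varphi_1-\beta_1)\}.
$$
Then $\mathsf S=\mathsf A\mathsf A^t$, where $\mathsf A^{-1}$ divides the first block by $\sigma$ and sends $(1,\varphi)$ to $(1,\zeta)$, block by block in the diagonal case. Dropping the index $k$, step (2) becomes
$$
\mathsf S_{k+1}=\mathsf A(\mathrm{Id}+\mathsf w)\mathsf A^t,\qquad \mathsf w=\rho(\mathsf m+\mathsf x),\qquad \mathsf m=\mathsf A^{-1}\iota(\Psi^{-1}d)\mathsf A^{-t},
$$
where $\mathsf x$ is the centred simulation noise. Note that $|\mathsf m|^2=2\langle d,\Psi^{-1}d\rangle$.

The matrix $\mathsf Y=\mathsf A^{-t}\mathsf m\mathsf A^{-1}$ satisfies $\iota^t\mathsf Y=2d$. This bounds its entries by $C|d|$, except at the corners where $\mathsf S$ has the constant entry $1$. Those corners obey the same bound, because $\mathsf{SYS}$ vanishes there. As $\mathsf A$ is bounded,
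$$
|\mathsf m|+|\mathsf m\mathsf A^{-1}|\le C|d|. \tag{11}
$$

Let $\mathcal L=\mathcal IRI_*^{-1}\iota^t$. This map sends a matrix supported on the $22$ block to that block. By (8), $\mathsf A^{-1}$ differs from the matrix with the single block $N^{1/4}G^{1/2}$ in position $22$ by $O(N^{1/4}|G|^{1/2}|u|^{1/2})$. Hence $|\mathsf A^{-1}|^2\le C\sqrt N|G|$ and, for any symmetric $\mathsf z$ with the block structure of $\mathsf S$,
$$
N^{-1/2}\mathcal L(\mathsf A^{-t}\mathsf z\mathsf A^{-1})=G^{1/2}\mathsf z_{22}G^{1/2}+O(|u|^{1/2}|G||\mathsf z|). \tag{12}
$$

**Simulation noise.** The matrix $\mathsf x$ is an average of $NM$ independent centred terms. Their entries are the centred versions of $\zeta$, $\zeta\zeta^t$ and $|y_i-g(\varphi)|^2/(J\sigma^2)$. The Marcinkiewicz–Zygmund inequality gives
$$
\mathbb E_k|\mathsf x|^q\le CN^{-q/2},\qquad 2\le q\le12. \tag{13}
$$

We have $\nabla_{\zeta_2}\log f(y\mid\varphi)=\Lambda^{1/2}\nabla_{\varphi_2}\log f(y\mid\varphi)$ and $|\Lambda|\le|u|$. Gaussian integration by parts therefore shows that the conditional moments of $\zeta$ given $y_i$ are those obtained with $\zeta_2$ standard normal and independent of $\zeta_1$. The error is at most $|u|^{1/2}$ times a polynomial in $|y_i|$. By (11), the average over $i$ of $\mathbb E(\zeta_1\zeta_1^t\mid y_i)$ is $\mathrm{Id}+O(\delta)$. Consequently, for $E\in\mathcal S_r$,
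$$
NM\,\mathbb E_k(\mathsf x^2)_{22}=\nu\,\mathrm{Id}+O(\delta),\qquad NM\operatorname{Var}_k\langle E,\mathsf x_{22}\rangle=\{2+O(\delta)\}|E|^2. \tag{14}
$$
In the full case, $\zeta_2$, $\zeta_2\zeta_1^t$ and $\zeta_2\zeta_2^t$ contribute $1$, $p-r$ and $r+1$ to $\nu$. In the diagonal case, $\zeta_2$ and its square contribute $1$ and $2$.

Call a step *irregular* if $\rho|\mathsf x|>N^{-1/3}$. By (13),
$$
\mathbb E_k\{(1+\rho|\mathsf x|)\mathbf 1_{\rm irregular}\}\le C\rho^2N^{-2}. \tag{15}
$$
The *truncated chain* sets $\mathsf x=0$ at irregular steps and is frozen when it first leaves $U$. It satisfies $|\mathsf w|\le C\delta$, (13) and (14). It has a bias $\mathbb E_k\mathsf x=O(\rho N^{-2})$, which is absorbed in all the remainders below.

When $K_1=O(N)$, (15) shows that, with probability tending to one, the truncated chain agrees with the algorithm up to the exit from $U$. We work with it unless stated otherwise. Sums over $k$ run over the steps made from $U$, and $\Delta$ denotes a one-step increment.

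### 7.2 One step of the algorithm

Let $s^\circ=s(\theta^*)+N^{-1/2}R^t\mathrm{Id}_r$ and $\mathsf V=\mathsf A^{-1}\mathsf S^\circ\mathsf A^{-t}$. Define
$$
D=\tfrac12\{\operatorname{tr}(\mathsf V-\mathrm{Id})-\log\det\mathsf V\},\qquad \tilde G=N^{-1/2}\mathcal L(\mathsf S^{-1}).
$$
Thus $D\ge0$ is the complete-data Kullback–Leibler divergence of $s^\circ$ from $s$, and $|\mathsf V|\le C(1+D)$.

**Lemma 1.** *For $s_k\in U$, the following hold.*

*(a)*
$$
\Delta\bar\ell\ge\tfrac3{16}\rho|\mathsf m|^2+\rho\big(\tfrac12-\tfrac58\rho\big)\langle\mathsf m,\mathsf x\rangle-\rho^2|\mathsf x|^2 .
$$
*In particular $\Delta\bar\ell\ge-C\rho|\mathsf x|^2$.*

*(b)*
$$
\mathbb E_k\Delta D\le-c\rho|u|^2+C'\rho/N+C\rho^2D/N .
$$
*Moreover, $\Delta D$ is the sum of a term $O(\rho|u|^2)+O'(\rho/N)$ that does not depend on $\mathsf x$ and a term $O\{(1+D)\rho|\mathsf x|\}$.*

*(c) We have $\tilde G=G+O(|u|^{1/2}|G|)$ and $|\Delta\tilde G|\le C\rho(N^{-1/2}|d|+|G||\mathsf x|)$. Furthermore,*
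$$
\mathbb E_k\Delta\tilde G=\frac{2\rho}N\mathcal I(H-Z_N)+\frac{\rho^2}{NM}\{\nu G+O(\delta|G|)\}+O\Big(\frac{\rho|u|^2}{\sqrt N}\Big)+O'\Big(\frac{\rho}{N^{3/2}}\Big), \tag{16}
$$
$$
\operatorname{Var}_k\langle E,\Delta\tilde G\rangle=\frac{\rho^2}{NM}\{2\operatorname{tr}(EGEG)+O(\delta|E|^2|G|^2)\}. \tag{17}
$$

*Proof.* (a) We have $\langle d,\Delta s\rangle=\frac12\langle\mathsf m,\mathsf w\rangle$ and $\langle\Delta s,\Psi\Delta s\rangle=\frac12|\mathsf w|^2$. By (10), $\Delta\bar\ell\ge\frac12\langle\mathsf m,\mathsf w\rangle-\frac5{16}|\mathsf w|^2$. Expand, using $\rho\le1$.

(b) We have
$$
\begin{aligned}
2\Delta D&=\langle\mathsf V,(\mathrm{Id}+\mathsf w)^{-1}-\mathrm{Id}\rangle+\log\det(\mathrm{Id}+\mathsf w)\\
&=\langle\mathrm{Id}-\mathsf V,\mathsf w\rangle+\{1+O(\delta)\}\langle\mathsf V,\mathsf w^2\rangle-\{\tfrac12+O(\delta)\}|\mathsf w|^2 .
\end{aligned}
$$
Here $\langle\mathrm{Id}-\mathsf V,\mathsf m\rangle=2\langle s-s^\circ,d\rangle$. By (11),
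$$
\langle\mathsf V,\mathsf m^2\rangle-|\mathsf m|^2=\langle\mathsf S^\circ-\mathsf S,\mathsf A^{-t}\mathsf m^2\mathsf A^{-1}\rangle=O(\delta|d|^2).
$$
Using (10) and (13), we obtain
$$
2\,\mathbb E_k\Delta D\le2\rho\langle s-s^\circ,d\rangle+\rho^2\big\{\tfrac{11}{10}\langle d,I_*^{-1}d\rangle+C\delta|d|^2\big\}+C\rho^2(1+D)/N .
$$
By (6), the first two terms are together at most $-\frac12\rho\langle u,I_*u\rangle+C'\rho/N$. For the last assertion, evaluate $\Delta D$ at $\mathsf x=0$ and note that it is Lipschitz in $\mathsf w$ with constant $C(1+D)$.

(c) The first claim is (12) with $\mathsf z=\mathrm{Id}$. Next,
$$
\Delta(\mathsf S^{-1})=-\rho\mathsf Y-\rho\mathsf A^{-t}\mathsf x\mathsf A^{-1}+\mathsf R,\qquad \mathsf R=\mathsf A^{-t}\mathsf w(\mathrm{Id}+\mathsf w)^{-1}\mathsf w\mathsf A^{-1}.
$$
Apply $N^{-1/2}\mathcal L$. The first term gives $-2\rho N^{-1/2}\mathcal IRI_*^{-1}d$. By (6) and (8), this is the first term of (16) up to the two final remainders. The second term is handled by (12).

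By (11),
$$
|\mathsf w\mathsf A^{-1}|^2\le C\rho^2(|d|^2+\sqrt N|G||\mathsf x|^2).
$$
This bounds $\mathsf R$ and gives the stated bound on $|\Delta\tilde G|$. It also gives
$$
\mathbb E_k\mathsf R=\rho^2\mathsf A^{-t}\,\mathbb E_k(\mathsf x^2)\,\mathsf A^{-1}+O\big(\rho^2|d|^2+\delta\rho^2|G|/\sqrt N\big),
$$
so that (12) and (14) yield (16). Finally, $N^{-1/2}\mathsf R$ differs from its value at $\mathsf x=0$ by $O(\delta\rho|G||\mathsf x|)$. Together with (12) and (14), this gives (17). $\square$

**Lemma 2.** *Let $k'$ be a stopping time that occurs after at least $\eta N$ steps of the second phase, for a fixed $\eta>0$. Then*
$$
\mathbb E_{k'}\sum_{k\ge k'}\rho_k|\mathsf m_k|^2\le C(\mathcal E_{k'}+1)/N .
$$
*If $\mathcal E_{k'}=O_P(1)$, then $\sup_{k\ge k'}\mathcal E_k\le\mathcal E_{k'}+o_P(1)$, however long the second phase is.*

*Proof.* Put $\varrho=\sum_{j\ge\eta N}a_j^2$, which tends to $0$. Summing the expectations in Lemma 1(a), and using $\mathcal E\ge0$, gives the first bound.

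Now multiply Lemma 1(a) by $2N$ and sum. The last terms, and the bias, have total expectation $O(\varrho)$. The middle terms form a martingale with variance at most
$$
CN\,\mathbb E_{k'}\sum_{k\ge k'}\rho_k^2|\mathsf m_k|^2\le C\varrho^{1/2}(\mathcal E_{k'}+1).
$$
Doob's inequality concludes. For exact EM, $\mathcal E_k$ is simply nonincreasing. $\square$

### 7.3 Proof of Proposition 1

The passage to the variable $G=H^{-1}$ is the Legendre change of coordinates used for affine scaling flows by Bayer and Lagarias (1989).

**Solutions started inside the cone.** The coefficients of (4) are smooth on the positive definite cone. Let $\|G\|_-^2=\langle G,\mathcal I^{-1}G\rangle$. Since $\langle G,G^{-1}\rangle=r$, the drift of $\|G\|_-^2$ is at most $C'(1+|G|^2)$. The drift of $-\log\det G$ is
$$
-2\langle G^{-1},\mathcal I(G^{-1}-Z)\rangle+O(1)\le C'.
$$
Solutions therefore neither explode nor reach the boundary. On bounded time intervals they are bounded in $L^2$, and their suprema are bounded in probability, uniformly over bounded starting points.

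**Stability.** Let $G$ and $G'$ be solutions driven by the same $W$, with parameters $Z$ and $Z'$. Let $(g_i,e_i)$ and $(g_j',e_j')$ be their eigenpairs, and put $c_{ij}=(e_i^te_j')^2$. Then
$$
\mathfrak q:=-\langle G-G',G^{-1}-G'^{-1}\rangle=\sum_{i,j}c_{ij}\frac{(g_i-g_j')^2}{g_ig_j'} .
$$
By the Cauchy–Schwarz inequality,
$$
|G^{1/2}-G'^{1/2}|^2=\sum_{i,j}c_{ij}\frac{(g_i-g_j')^2}{(\sqrt{g_i}+\sqrt{g_j'})^2}\le\tfrac14|G-G'|\,\mathfrak q^{1/2}.
$$
By Itô's formula, the drift of $\|G-G'\|_-^2$ is at most
$$
-4\mathfrak q+C(|G|+|G'|)\,|G-G'|\,\mathfrak q^{1/2}+C\big(|G-G'|^2+|Z-Z'|^2\big).
$$
While $G$ and $G'$ stay bounded, this is at most $C'(|G-G'|^2+|Z-Z'|^2)$, however close they are to the boundary. Localization, Gronwall's lemma and the maximal inequality show that solutions with close starting points and parameters are uniformly close in probability.

**Starting from zero.** By stability, the solutions started from $\eta\,\mathrm{Id}$ converge, as $\eta\to0$, to a continuous process with $G_0=0$. Integrating (4) bounds $\mathbb E\int_0^\tau\operatorname{tr}G_v^{-1}dv$ uniformly in $\eta$. By Fatou's lemma, for almost every time the limit is almost surely positive definite. From any such time onwards it solves (4), by stability. Uniqueness and the rest of part 1 also follow from stability.

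**Parts 2 and 3.** For $\tau>b$ we have $\dot G=\nabla F(H)$ and $\dot H=-H\,\nabla F(H)\,H$, where $H=G^{-1}$ and $F=F(\cdot,Z)$. So $F(H_\tau)$ is nonincreasing. For any $H^\circ\succ0$, convexity gives
$$
\frac d{d\tau}\{\langle H^\circ,G\rangle-\log\det G\}=\langle H^\circ-H,\nabla F(H)\rangle\le F(H^\circ)-F(H).
$$
The expression in braces is bounded below, so $\lim F(H_\tau)\le F(H^\circ)$. Taking the infimum over $H^\circ$ proves part 2.

If $Z\succ0$, then $Z^{-1}$ is an equilibrium of this differential equation, which no other solution reaches in finite time. This proves part 3 for $b=0$. For $b>0$, the diffusion is elliptic before time $b$. By the support theorem of Stroock and Varadhan (1972), $G_b$ is then not almost surely equal to $Z^{-1}$. $\square$

### 7.4 Proof of Theorem 1

Put $\tau_k=N^{-1}\sum_{j<k}\rho_j$, so that $\tau_K\to b+t$.

**The iterates stay near $\theta^*$.** We have $D_0=O'(\log N)$. Lemma 1(b) and Gronwall's lemma give
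$$
\mathbb E\sum_k\rho_k|u_k|^2\le C'\log N. \tag{18}
$$
Next, $|\mathsf x|^2\le N^{-3/4}+N^{3/4}|\mathsf x|^4$, and $N^{3/4}\sum_k\rho_k|\mathsf x_k|^4=O_P(N^{-1/4})$. By Lemma 1(a), $\bar\ell$ decreases by at most $O_P(N^{-1/4})$ over any stretch of steps of total size at most $\sqrt N+1$, uniformly over such stretches.

By (7), there is then no exit from $U$ while $\tau_k\le N^{-1/2}$, provided that $|u_0|\le c\epsilon$. Any later index, up to and including a possible exit, is preceded by a stretch of total size between $\sqrt N$ and $\sqrt N+1$. By (18), this stretch contains an iterate with $|u|^2=O_P(N^{-1/2}\log N)$. Using (7) again,
$$
\max\{|u_k|^2:\tau_k\ge N^{-1/2}\}=O_P(N^{-1/4}). \tag{19}
$$
In particular, the run fails with vanishing probability.

**The precision starts from zero.** By Lemma 1(c) and (8),
$$
\langle\tilde G,H\rangle=r+O(\sqrt N|u|^{3/2}|G|).
$$
Hence, while $|G|\le1$,
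$$
\mathbb E_k\Delta\|\tilde G\|_-^2\le C'\rho/N+C\rho|u|^{3/2}/\sqrt N .
$$
By Hölder's inequality and (18), the last terms have total expectation $O'(N^{-1/4}\log N)$. Initially $|G|=O'(N^{-1/2})$. Optional stopping gives, for $0<\eta<1$,
$$
\mathbb P\Big(\max_{\tau_k\le\eta}|G_k|>\eta^{1/4}\Big)\le C'\eta^{1/2}+o(1). \tag{20}
$$
If $b+t=0$, it follows that $G_K\to0$ in probability. Then $\sqrt N|u_K|\to\infty$ by (8), and $\mathcal E_K\to\infty$ by (7). This proves part 1.

**Convergence of the precision.** Let $0<\eta<b+t$, with $\eta<1$. Sum (16) over $\tau_k\le\eta$, stopping if $|G|$ exceeds $\eta^{1/4}$. The martingale part is bounded in $L^2$ by (17), and the remainders are controlled by (18). Thus $N^{-1}\sum\rho_kH_k=O_P(1)$ over this range.

Since each $H_k$ is positive definite, there is a constant $C_\eta$ with the following property. Outside an event of probability at most $C'\eta^{1/2}+o(1)$, there is a first index $k_\eta$ with $\tau_{k_\eta}\in[\eta/2,\eta]$ and $|H_{k_\eta}|\le C_\eta$, and this index satisfies $|G_{k_\eta}|\le\eta^{1/4}$. So $G_{k_\eta}$ lies in a compact subset of the open cone.

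After $k_\eta$, (19) shows that $\delta_k\to0$ uniformly. Therefore, until $G$ leaves any given compact subset of the open cone:

- $\tilde G-G\to0$ uniformly, and the jumps of $\tilde G$ tend to $0$;
- the two final remainders in (16) have a vanishing sum, by (18);
- $\sum_{j<k}\rho_j^2/(NM)-\int_0^{\tau_k}\kappa_v\,dv\to0$ uniformly.

By (16) and (17), the compensator and the predictable quadratic variation of $\tilde G$ are asymptotically the time integrals of the drift and the diffusion matrix of (4). For processes with vanishing jumps and a well-posed limiting martingale problem, this implies weak convergence (Ethier and Kurtz, 1986, Theorem 7.4.1). We apply this result before and after time $b$. The localization is legitimate because solutions of (4) stay in the open cone.

Along subsequences, the chain after $k_\eta$ thus converges to a solution of (4) started at a time at most $\eta$, from a matrix of norm at most $\eta^{1/4}$. Let $\eta\to0$, and use (20) and Proposition 1(1). The path $\tau_k\mapsto G_k$ converges in distribution, for the uniform topology, to the process of Definition 1.

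The inequality in part 2 follows from (9) when $\sqrt Nu_K$ is bounded, and from (7) otherwise. Integrating over the data gives the joint convergence with $(LRT_N,Z_N)$.

**The other parameters are optimized when $t>0$.** Split $d$ as $(d_\beta,d_\Gamma,d_\sigma)$. Then
$$
\tfrac12|\mathsf m|^2=\operatorname{Var}_\theta\langle d,S\rangle=|A^t(d_\beta+2d_\Gamma\beta)|^2+2|A^td_\Gamma A|^2+2\sigma^4d_\sigma^2/J .
$$
We have $A=\{\mathrm{Id}+O(|u|)\}\operatorname{diag}(\Gamma_1^{1/2},\Lambda^{1/2})$ and $\Lambda\succeq(\sqrt N|G|)^{-1}\mathrm{Id}$. It follows that
$$
|d^\perp|^2\le C\sqrt N|G||\mathsf m|^2+C|u|^2|d|^2. \tag{21}
$$

Fix $0<\eta<t$ and consider the final time window $[\tau_K-\eta,\tau_K]$. On this window $G$ and $H$ are bounded in probability. By (18), with probability tending to one, its first half contains a first index $k'$ with $N|u_{k'}|^2\le\log^2N$. Lemma 2, (21), (18) and (19) give
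$$
\sum_{k\ge k'}\rho_k|d_k^\perp|^2=O_P(N^{-1/4}\log N).
$$
The second half of the window has total step size of order $N$. With probability tending to one, it therefore contains a first index $k''$ with $N|d^\perp_{k''}|^2\le N^{-1/8}$.

The linear map $u\mapsto(Ru,(I_*u)^\perp)$ is invertible. Hence (6) and (8) show that $\sqrt Nu_{k''}=O_P(1)$. By (9) and Lemma 2,
$$
\mathcal E_K\le F(H_{k''},Z_N)+o_P(1).
$$
The limiting path is continuous, so letting $\eta\to0$ replaces $H_{k''}$ by $H_K$. This proves part 3. $\square$

### 7.5 Proof of Theorem 2

**Sufficiency.** Pass to a subsequence with $K_1/N\to b<\infty$, and fix $t>0$. When the steps of the second phase first sum to at least $tN$, the deficit converges in distribution to $F(G_{b+t}^{-1},Z)$, by Theorem 1(3). By Lemma 2, it increases by at most $o_P(1)$ afterwards, and by (7) the run does not fail. Letting $t\to\infty$ and using Proposition 1(2) proves part 1.

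**A long burn-in.** We show that if $K_1/N\to\infty$ and $t_N$ is bounded, then for every $z$,
$$
\mathbb P(\text{the run does not fail and }|G_K|\le z)\to0. \tag{22}
$$

Let $E\succ0$ minimize $\frac12\|E\|_{\mathcal I}^2-\log\det E$ over $\mathcal S_r$, so that $\mathcal IE=E^{-1}$. Put
$$
x=\langle E,G\rangle\asymp|G|,\qquad \Xi=\langle E,\tilde G\rangle-C_1D/\sqrt N .
$$
The constant $C_1$ is chosen so that the negative term in Lemma 1(b) offsets the remainder $O(\rho|u|^2/\sqrt N)$ in (16). Since
$$
2D=\langle\mathsf S^{-1},\mathsf S^\circ-\mathsf S\rangle+\log\det\mathsf S-\log\det\mathsf S^\circ\le C\delta\sqrt N|G|+C\log N,
$$
we have $\Xi=\{1+O(\delta)\}x+o(1)$.

Note that $\langle E^{-1},H\rangle\ge1/x$ and $x^2/r\le\operatorname{tr}(EGEG)\le x^2$. Lemma 1 then gives
$$
\begin{gathered}
\mathbb E_k\Delta\Xi\ge\frac\rho N\Big(\frac2x-C'\Big)+\frac{\rho^2}{NM}(\nu-C\delta)x,\\
\frac{\rho^2}{NM}\{cx^2-o(1)\}\le\mathbb E_k(\Delta\Xi)^2\le\frac{\rho^2}{NM}\{(2+C\delta)x^2+C\},\\
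|\Delta\Xi|\le C\rho N^{-1/2}+C(1+x)\rho|\mathsf x| .
\end{gathered}
$$

For constants $z_0$ and $\omega$ to be fixed, choose a smooth positive function $\phi$ on $[-1,\infty)$ such that:

- $\phi'/\phi=\omega$ on $[-1,z_0]$;
- $\phi'(z)/\phi(z)\ge-2/z$ for $z\ge z_0$;
- $\phi(z)$ is a constant multiple of $z^{-2}$ for large $z$.

Let $\Phi(z)=\int_z^\infty\phi$. Then $\Phi(\Xi)\asymp(1+x)^{-1}$ on $U$. Taylor's formula and (13) give
$$
-\mathbb E_k\Delta\Phi(\Xi)=\phi(\Xi)\,\mathbb E_k\Delta\Xi+\tfrac12\phi'(\Xi)\,\mathbb E_k(\Delta\Xi)^2+o(\rho/N)\,\Phi(\Xi). \tag{23}
$$

Suppose first that $\rho=1$. For $\Xi\ge z_0$, the first two terms of (23) are at least
$$
N^{-1}\phi(\Xi)\{(\nu-2-C\delta)\,x/M-C'\}.
$$
Since $\nu\ge3$, this exceeds $c'\Phi(\Xi)/N$ once $z_0$ is large. For $\Xi\le z_0$, they are at least
$$
N^{-1}\phi(\Xi)\{2/x+c\,\omega x^2-C'-o(1)\},
$$
which exceeds $c'\Phi(\Xi)/N$ once $\omega$ is large. For an arbitrary step size, (23) gives $\mathbb E_k\Delta\Phi(\Xi)\le C'\rho\,\Phi(\Xi)/N$.

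We now return to the untruncated algorithm, since a long run may contain irregular steps. Every step satisfies $G_{k+1}\succeq G_k/(1+|\mathsf w|)$. By (15), irregular steps that end in $U$ add at most $C'\rho^2N^{-2}\Phi(\Xi_k)$ to $\mathbb E_k\Phi(\Xi_{k+1})$. Iterating,
$$
\mathbb E\{\Phi(\Xi_K)\mathbf 1_{\text{no failure}}\}\le C'\exp(-c'K_1/N+C't_N),
$$
which proves (22).

**Loss of level.** Pass to a subsequence that attains the upper limit in part 2, along which $t_N\to t<\infty$ and $K_1/N\to b\in[0,\infty]$. If $b=t=0$, the rejection probability tends to $0$ by Theorem 1(1). Otherwise, define
$$
\mathcal E_\infty=\begin{cases}F(G_{b+t}^{-1},Z)&\text{if }b<\infty,\\ \min\{F(H,Z):H\succeq0,\ \det H=0\}&\text{if }b=\infty.\end{cases}
$$
We use Theorem 1(2) in the first case, and (22), (7) and (9) in the second. In both cases,
$$
\limsup\mathbb P(\widehat{LRT}_N\ge q_\alpha)\le\mathbb P(T-\mathcal E_\infty\ge q_\alpha).
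$$

Choose $Z_0\succ0$ with $\|Z_0\|_{\mathcal I}^2=q_\alpha$. There is $\eta>0$ such that $\mathbb P(\mathcal E_\infty>\eta\mid Q,Z)\ge\eta$ for all $Z$ in a neighbourhood of $Z_0$. For $b<\infty$, this follows from parts 1 and 3 of Proposition 1. For $b=\infty$, it holds because $\mathcal E_\infty$ is a continuous function of $Z$ that is positive at $Z_0$.

For $Z$ near $Z_0$ we have $T=Q+\|Z\|_{\mathcal I}^2$. The event that $Z$ is in this neighbourhood and $q_\alpha\le T<q_\alpha+\eta$ has positive probability. Hence
$$
\mathbb P(T-\mathcal E_\infty<q_\alpha\le T)>0 .
$$
Since $\mathcal E_\infty\ge0$ and $\mathbb P(T\ge q_\alpha)=\alpha$, part 2 follows. $\square$
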